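# Minimax Optimal Weights for Matrix Recovery from Any Observation Pattern

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted low rank approximation uses a weight matrix $W$ to recover a ground truth $M^*\in\mathbb R^{n\times n}$ from an incomplete, noisy observation $M=M^*+N$. The known guarantees [LLR16, SYYZ25] take a non-negative $W$ as given. They rest on its distance $\|W-J\|$ to the all-ones matrix and on the weighted noise $\|W\circ N\|$. We ask how the best weights compare with the best estimator of any kind, when $M^*$ has bounded max norm and the error is measured in spectral norm.

Against worst-case noise, some $W\circ M$ is exactly minimax optimal. Against Gaussian noise, for every observation pattern and every variance profile, the minimax risk is the value of one semidefinite program over $W$, up to a $\operatorname{poly}(\log\log n)$ factor and a polylogarithmic additive term. A polynomial time algorithm attains this rate by clipping $W\circ M$. Without clipping, the worst-case loss is a factor of $(\log n)^{1/4+o(1)}$. These results need negative weights. On an explicit pattern, signed weights attain the optimal error $n^{0.826\ldots+o(1)}$, while every non-negative weighting has error $\Omega(n)$.

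## 1 Introduction

Given noisy entries of a matrix $M^*\in\mathbb R^{n\times n}$ on a pattern $\Omega\subseteq[n]\times[n]$, we want to estimate all of $M^*$. Weighted low rank approximation handles uneven patterns and uneven noise through a weight matrix $W$ supported on $\Omega$.

Li, Liang and Risteski [LLR16] proved a spectral norm recovery guarantee for this approach. Song, Ye, Yin and Zhang [SYYZ25] made the algorithm fast and robust to inexact updates. Both start alternating minimization from the top singular vectors of the Hadamard product $W\circ M$. For a $\mu$-incoherent rank-$k$ ground truth with $\|M^*\|=1$, this start is justified by
$$
\|W\circ M-M^*\|\le \frac{\mu k}{n}\,\|W-J\|+\|W\circ N\|, \tag{1}
$$
where $J$ is the all-ones matrix. The same two quantities govern the later iterations.

Inequality (1) uses only that $M^*$ has max norm at most $\mu k/n$. After rescaling, its natural domain is therefore the max norm unit ball $\mathcal B$, a standard convex model of approximately low rank matrices [SS05]. On $\mathcal B$, the zero estimator has error $n$.

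In these works $W$ is part of the input. A user, however, is given the pattern and the noise levels, and must choose $W$. The choice is also restricted to non-negative matrices. Indeed, [SYYZ25] point out that their second experiment falls outside their setting because some of its weights are negative. This leads to our question:

> *How much does the best choice of weights lose against the best estimator of any kind, and can the best weights be taken non-negative?*

We show that it loses almost nothing, provided that negative weights are allowed. Let $S_{i,j}$ be the standard deviation of the noise on entry $(i,j)$, and let $\|\cdot\|_{\infty,2}$ be the largest $\ell_2$ norm of a row or column. Define
$$
\Gamma:=\min\big\{\|W-J\|+\|W\circ S\|_{\infty,2}\ :\ W\in\mathbb R^{n\times n}\text{ supported on }\Omega\big\}. \tag{2}
$$
This is a semidefinite program that depends only on $\Omega$ and $S$.

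**Theorem 1.1** (Informal version of Theorems 4.1, 4.5 and 4.6). *For every pattern $\Omega$, the following hold for estimating $M^*\in\mathcal B$ in spectral norm.*

- *Part 1. Under worst-case noise with arbitrary entrywise bounds, some $W\circ M$ is exactly minimax optimal.*
- *Part 2. Under independent Gaussian noise with $\Gamma\ge\ln^2 n$, the minimax risk is $\Gamma$ up to a $\operatorname{poly}(\log\log n)$ factor. Algorithm 1 attains this rate in polynomial time.*
- *Part 3. In the setting of Part 2, the best fixed $W\circ M$ has risk $O(\Gamma\log^{1/4}n)$. This is tight for some patterns.*

**Theorem 1.2** (Informal version of Theorem 4.7). *There is an explicit pattern on which signed weights attain the minimax error $n^{0.826\ldots+o(1)}$, while every non-negative weighting has error at least $n/26$. Both statements remain true for rank one ground truths.*

**Algorithm 1.** Clipped weighting. The statistic $\operatorname{disc}$ and the graph $G^2$ are defined in Section 2.1.

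1. Let $W$ attain (2). Set $\overline\Gamma\leftarrow\max\{\Gamma,\ln^2n\}$ and $A\leftarrow W\circ M$.
2. Set $\Delta\leftarrow\lceil\ln n\rceil$, $\;t_0\leftarrow\lceil\ln n/\ln\Delta\rceil$ and $\lambda\leftarrow10\overline\Gamma\sqrt{\ln\Delta}$.
3. Let $G$ be the bipartite graph joining row $i$ to column $j$ when $|W_{i,j}|S_{i,j}>\overline\Gamma/\sqrt\Delta$.
4. Flag every $G$-connected set $U$ with $2\le|U|<t_0$ and $\operatorname{disc}(A,U)>2\lambda$.
5. Let $L$ be the union of a maximal family of disjoint flagged sets.
6. Split $L$ into its $G^2$-connected components. Each component, together with its $G$-neighbors, is a *block*.
7. Set to zero every entry of $A$ whose row and column lie in the same block. Return the result $\widehat M$.

**Remark 1.3.** The condition $\Gamma\ge\ln^2n$ is mild. It holds once a single row or column has $\ln^4n$ entries that are unobserved or have $S_{i,j}\ge1$.

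**Roadmap.** Section 2 sets up the two noise models. Section 3 explains the ideas behind the proofs. Section 4 states the results and compares them with earlier work. Section 5 concludes. The proofs are in the appendix.

## 2 Preliminary

We fix notation in Section 2.1 and define the estimation problems in Section 2.2.

### 2.1 Notation

Throughout, $n$ exceeds a sufficiently large absolute constant. We write $\|\cdot\|$ for the spectral norm, $\langle\cdot,\cdot\rangle$ for the entrywise inner product, and $D_a$ for the diagonal matrix with diagonal $a$. The max norm is
$$
\|Z\|_{\max}:=\min\Big\{\max_i\|x_i\|_2\cdot\max_j\|y_j\|_2\ :\ Z_{i,j}=\langle x_i,y_j\rangle\text{ for all }i,j\Big\},
$$
and $\mathcal B:=\{Z:\|Z\|_{\max}\le1\}$.

A *line* is a row or a column. A $0/1$ matrix is *blocky* if its support is a union of rectangles, no two of which share a line. If a set $U$ of lines consists of rows $I\neq\emptyset$ and columns $I'\neq\emptyset$, then
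$$
\operatorname{disc}(A,U):=\max_{x\in\{\pm1\}^I,\ y\in\{\pm1\}^{I'}}\frac{x^\top A_{I,I'}\,y}{\sqrt{|I|\,|I'|}}.
$$
A vertex set is *$G$-connected* if it induces a connected subgraph of $G$. The graph $G^2$ joins vertices at distance at most two in $G$.

### 2.2 Background on the Estimation Problems

**Definition 2.1.** A nonempty closed set $\mathcal K\subseteq\mathbb R^{n\times n}$ is *diagonally convex* if it contains every finite sum $\sum_tD_{a_t}Z_tD_{b_t}$ with $Z_t\in\mathcal K$ and
$$
\sum_ta_{t,i}^2\le1,\qquad\sum_tb_{t,i}^2\le1\qquad\text{for all }i\in[n].
$$

This is absolute $C^*$-convexity over the diagonal matrices; see [Mag00]. Such a set is symmetric, contains $0$, and is closed under setting lines to zero. By Lemma A.1, examples include $\mathcal B$, any set defined by bounds on the magnitudes of entries, and the noise class $\{N:\|W_0\circ N\|\le\delta\}$ of [LLR16, SYYZ25].

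**Problem 2.2** (Worst-case noise). *We see $M=M^*+N$ with $M^*\in\mathcal K$ and $N\in\mathcal N$. An unobserved entry is one on which $\mathcal N$ imposes no constraint. The minimax error is*
$$
\operatorname{OPT}(\mathcal K,\mathcal N):=\inf_{\widehat M}\ \sup_{M^*\in\mathcal K,\,N\in\mathcal N}\|\widehat M(M)-M^*\|.
$$

**Problem 2.3** (Gaussian noise). *We know $\Omega$ and a non-negative matrix $S$ supported on $\Omega$. For $(i,j)\in\Omega$ we see $M_{i,j}=M^*_{i,j}+N_{i,j}$, where $N_{i,j}=S_{i,j}g_{i,j}$ and the $g_{i,j}$ are independent standard Gaussians. Define*
$$
\mathcal R:=\inf_{\widehat M}\sup_{M^*\in\mathcal B}\mathbb E\|\widehat M-M^*\|,\qquad
\mathcal R_{\rm wt}:=\inf_{W}\sup_{M^*\in\mathcal B}\mathbb E\|W\circ M-M^*\|,
$$
*where $\widehat M$ ranges over all estimators and $W$ over fixed real matrices supported on $\Omega$.*

## 3 Technical Overview

For worst-case noise, any $Z\in\mathcal K\cap\mathcal N$ gives a lower bound, because the noise can erase both $Z$ and $-Z$. Smolyak's lemma [Smo65] turns this into a matching linear estimator when the target is a single number. Our target is $a^\top M^*b$ for all unit vectors $a,b$ at once. We absorb the test vectors into the data by passing to $D_aMD_b$. Diagonal convexity makes the resulting set convex, so one separating hyperplane serves every $a,b$. Its coefficients are the weights, and they may have either sign.

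For the Gaussian lower bound, we apply this result to an artificial noise class for which the worst value of $\|W\circ N\|$ is comparable to $\|W\circ S\|_{\infty,2}$. We obtain a matrix $Z\in\mathcal B$ of norm at least $\Gamma/2$. Relative to the noise, $Z$ is the sum of a matrix with short rows and a matrix with short columns. If all its rows were short, random row signs would be hard to infer and we would be done.

The two summands need not lie in $\mathcal B$, however. We therefore sort the lines into $O(\log n)$ levels, so that each line is short on the levels at or above its own. Comparing levels digit by digit splits $Z$ into $O(\log\log n)$ pieces. Each lies in $\mathcal B$ and has short rows or short columns.

For the upper bound, the obstacle is that $\|W\circ N\|$ can be as large as $\Gamma\sqrt{\log n}$. The excess comes from entries of large weighted variance, which form a graph of logarithmic degree. Deleting all of them, or deleting entire lines, can cause too much bias. We show that the places where the noise is actually large form clusters of logarithmic size. Deleting a small rectangle around each cluster is a blocky mask. It at most doubles the bias, apart from an additive $\ln^2n$.

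Finally, on a Hamming ball pattern, symmetric weights correspond to low degree polynomials. Signed weights can then use the polynomials that approximate the OR function.

## 4 Our Results

We treat worst-case noise in Section 4.1 and Gaussian noise in Sections 4.2 and 4.3. Section 4.4 shows that negative weights are necessary. Section 4.5 discusses prior work.

### 4.1 Exact Optimality under Worst-Case Noise

**Theorem 4.1.** *Let $\mathcal K$ and $\mathcal N$ be diagonally convex, with $\mathcal K$ bounded. Then*
$$
\operatorname{OPT}(\mathcal K,\mathcal N)=\max_{Z\in\mathcal K\cap\mathcal N}\|Z\|=\min_{W\in\mathbb R^{n\times n}}\ \sup_{M^*\in\mathcal K,\,N\in\mathcal N}\|W\circ(M^*+N)-M^*\|.
$$

For $\mathcal K=\mathcal B$ and exact observations on $\Omega$, the right side is the minimum of $\|W-J\|$ over real $W$ supported on $\Omega$. Thus the spectral gap parameter of [LLR16, SYYZ25], optimized over signed weights, is exactly the minimax error of the pattern.

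When every entry carries some uncertainty, the same weights are near-optimal for matrices of logarithmic rank. Let $\mathcal B_k$ be the set of matrices in $\mathcal B$ of rank at most $k$.

**Corollary 4.2.** *Let $\eta\in(0,1]$ and $\mathcal N=\{N:|N_{i,j}|\le S_{i,j}\text{ on }\Omega\}$, where $S_{i,j}\ge\eta$ on $\Omega$. Let $k\ge C\eta^{-2}\ln n$ for a large absolute constant $C$, and let $W$ be optimal for $(\mathcal B,\mathcal N)$. For all $M^*\in\mathcal B_k$ and $N\in\mathcal N$, the rank-$k$ SVD of $W\circ M$ has error at most $6\operatorname{OPT}(\mathcal B_k,\mathcal N)$.*

Both statements are proved in Appendix B.

### 4.2 Lower and Upper Bounds under Gaussian Noise

Recall that $\overline\Gamma=\max\{\Gamma,\ln^2n\}$.

**Lemma 4.3.** *For all $\Omega$ and $S$, we have $\mathcal R\ge c\,\Gamma/\log\log n$ for an absolute constant $c>0$.*

**Lemma 4.4.** *Algorithm 1 runs in polynomial time. For every $M^*\in\mathcal B$, its output satisfies*
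$$
\mathbb E\|\widehat M-M^*\|=O\big(\overline\Gamma(\log\log n)^{3/2}\big).
$$

We prove these lemmas in Appendices C and D.

### 4.3 Main Result

Together, the two lemmas give the following theorem.

**Theorem 4.5** (Formal version of Part 2 of Theorem 1.1). *There are absolute constants $c,C>0$ such that, for every pattern $\Omega$ and every noise profile $S$,*
$$
\frac{c\,\Gamma}{\log\log n}\ \le\ \mathcal R\ \le\ C\,\max\{\Gamma,\ln^2n\}\,(\log\log n)^{3/2}.
$$
*Algorithm 1 achieves the upper bound in polynomial time.*

The next theorem, proved in Appendix E, gives the cost of omitting the clipping step.

**Theorem 4.6.** *For all $\Omega$ and $S$, we have $\mathcal R_{\rm wt}=O(\overline\Gamma\log^{1/4}n)$. For every $n$ there is an instance with $\Gamma\ge\ln^2n$ on which this bound is tight. Hence the supremum of $\mathcal R_{\rm wt}/\mathcal R$ over instances with $\Gamma\ge\ln^2n$ is $(\log n)^{1/4+o(1)}$.*

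### 4.4 Negative Weights Are Necessary

Fix $\theta\in(0,1/2)$ and let $n=2^m$. Index rows and columns by $\{\pm1\}^m$, and let $\Omega_\theta$ contain the pairs at Hamming distance at most $\theta m$. Let $h$ be the binary entropy of $(1-\theta)/2$, and let $\kappa:=(1-2\theta)/(2-2\theta)$.

**Theorem 4.7** (Formal version of Theorem 1.2). *Consider $\Omega_\theta$ with $S_{i,j}\le1$.*

- *Part 1. Both $\mathcal R$ and $\mathcal R_{\rm wt}$ equal $n^{h+o(1)}$. The same holds with any $\mathcal B_k$, $k\ge1$, in place of $\mathcal B$.*
- *Part 2. Every non-negative $W$ supported on $\Omega_\theta$ has $\|W-J\|\ge\kappa n$. Hence $W\circ M$ has risk at least $\kappa n$ at $M^*=J$.*
- *Part 3. For every such $W$, there is a $2$-incoherent $M^*\in\mathcal B_1$ for which the rank one SVD of $W\circ M^*$ has error at least $\kappa n/12$.*

The proof is in Appendix F. For $\theta=0.48$ we have $\kappa=1/26$ and $h=0.826\ldots<5/6$. Signed weights then achieve $\|W-J\|/n=o(n^{-1/6})$, the decay required in [SYYZ25]. For non-negative weights this ratio does not tend to zero.

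### 4.5 Comparisons with Recent Works

**Fixed patterns.** The guarantees of [BJ14, LLR16, SYYZ25] assume a spectral gap for given non-negative weights, and [CG18] computes such weights for semi-random patterns. The works [HSS14, LS13] bound the error of max norm minimization on deterministic patterns.

The closest work is by Foucart, Needell, Pathak, Plan and Wootters [FNPPW19]. They debias by rank one weights and bound a weighted Frobenius error by two parameters that resemble the terms of (2). Their lower bounds nearly match for certain random patterns, but not in general. Chatterjee [Cha20] characterizes the sequences of dense patterns that allow stable recovery, and asks for a non-asymptotic theory. To our knowledge, Theorem 4.5 is the first determination of the spectral minimax rate for every pattern and variance profile.

**Random patterns.** Frobenius minimax rates over the max norm ball are known for nearly uniform sampling [CZ16]. Recent optimal sample bounds for exact completion [Har26, YCT+26] also use random entries. We assume nothing about how $\Omega$ arises.

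**Linear estimators.** Linear estimators are known to be near-minimax in $\ell_2$ loss over quadratically convex sets [DLM90]. Juditsky and Nemirovski [JN18] extend this to losses whose dual ball is a spectratope, with a gap logarithmic in its size. Their examples include the Frobenius and nuclear norms, but not the spectral norm.

**Borrowed ideas.** The duality behind Theorem 4.1 is classical. Our proof follows [Smo65], and the statement can be viewed as a finite-dimensional instance of the extension theory for bimodule maps and Schur multipliers [Wit81, PPS89].

The Gaussian lower bound uses Assouad's random signs [Ass83] and the dyadic splitting of triangular truncation; see [KP70]. Trimming before a spectral step appears in [KMO10], and our cluster count is in the style of Beck [Bec91]. A $\log^{1/4}n$ factor arises from a similar balance in Seginer's bound for random sign matrices [Seg00]. Polynomials approximating OR with small error were studied in [KLS96, BCWZ99]. Negative weights are known to help in distributed averaging [XB04].

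## 5 Conclusion

The spectral gap and the weighted noise entered weighted low rank approximation as sufficient conditions. We have shown that their best tradeoff over signed weights gives the minimax spectral error over the max norm ball, for every pattern. Restricting to non-negative weights can cost a polynomial factor.

We do not know whether the $\log\log n$ factors in Theorem 4.5 are necessary. Also, our general Gaussian lower bound concerns $\mathcal B$. For exactly low rank matrices with small noise, iteration can remove the bias term of (1), as in [SYYZ25]. We prove optimality for $\mathcal B_k$ only in the settings of Corollary 4.2 and Theorem 4.7.

---

# Appendix

**Roadmap.** Appendix A collects tools. Appendix B handles worst-case noise. Appendices C and D prove the two halves of the main result. Appendix E analyzes fixed weights, and Appendix F analyzes the Hamming pattern.

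## A Basic Definitions and Algebra Tools

### A.1 Properties of Norms

**Lemma A.1.** *The following sets are diagonally convex.*

- *Part 1. The ball $\mathcal B$.*
- *Part 2. The set $\{N:\|W_0\circ N\|\le\delta\}$, for any $W_0$ and $\delta\ge0$, and any intersection of such sets.*

*Proof.* All these sets are closed. Let $a_t,b_t$ be as in Definition 2.1.

**Proof of Part 1.** Write $(Z_t)_{i,j}=\langle x_{t,i},y_{t,j}\rangle$ with vectors of norm at most one. The concatenations $(a_{t,i}x_{t,i})_t$ and $(b_{t,j}y_{t,j})_t$ have norm at most one, and they factor $\sum_tD_{a_t}Z_tD_{b_t}$.

**Proof of Part 2.** For unit vectors $u,v$,
$$
\begin{aligned}
u^\top\Big(W_0\circ\sum_tD_{a_t}N_tD_{b_t}\Big)v
&=\sum_t(a_t\circ u)^\top(W_0\circ N_t)(b_t\circ v)\\
&\le\delta\sum_t\|a_t\circ u\|_2\|b_t\circ v\|_2\\
&\le\delta,
\end{aligned}
$$
where the second step uses $\|W_0\circ N_t\|\le\delta$ and the last step is Cauchy–Schwarz. The definition is preserved by intersections. ∎

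Taking $W_0$ to be the indicator of an entry or a line shows that Part 2 covers entrywise bounds and $\ell_2$ bounds on lines. We also use the following standard facts.

**Fact A.2.** For all matrices $H$ and $Z$:

- Part 1. $\|H\circ Z\|\le\|H\|_{\max}\|Z\|$ and $\|H\circ Z\|_{\max}\le\|H\|_{\max}\|Z\|_{\max}$.
- Part 2. $|Z_{i,j}|\le\|Z\|_{\max}\le\|Z\|_{\infty,2}\le\|Z\|$.
- Part 3. A blocky matrix has max norm at most one.

### A.2 Tools From Previous Work

**Lemma A.3** ([BvH16] and Gaussian concentration). *Let $X_{i,j}=B_{i,j}g_{i,j}$ and $\sigma=\max_{i,j}|B_{i,j}|$. Then*
$$
\mathbb E\|X\|=O\big(\|B\|_{\infty,2}+\sigma\sqrt{\ln n}\big),\qquad
\Pr\big[\|X\|>\mathbb E\|X\|+s\big]\le e^{-s^2/(2\sigma^2)}.
$$

**Lemma A.4** ([BL06, Lemma 3.3], applied to the symmetric dilation). *Let $0<\alpha\le d$. Suppose every line of $X$ has $\ell_1$ norm at most $d$, and $|x^\top Xy|\le\alpha\|x\|_2\|y\|_2$ for all $x,y\in\{0,1\}^n$. Then $\|X\|=O(\alpha(1+\log(d/\alpha)))$.*

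**Lemma A.5** (See [BCKL13]). *In a graph of maximum degree at most $d$, where $d\ge1$, each vertex lies in at most $(ed)^t$ connected sets of size $t$.*

**Lemma A.6** ([JL84]). *Given $2n$ vectors in the unit ball and $\eta\in(0,1]$, there is a linear map to dimension $O(\eta^{-2}\ln n)$ that changes all their inner products and squared norms by at most $\eta/2$.*

**Lemma A.7** ([MSS18]). *For all $n$ and $d\ge3$, there is a sum $P$ of $d$ permutation matrices of size $n$ with $\|P-\frac dnJ\|\le2\sqrt{d-1}$.*

**Lemma A.8** (Discrete Chebyshev polynomials, [Sze75, Section 2.8]). *For $0\le r<m$, let*
$$
q_r(z):=r!\sum_{s=0}^r(-1)^{r-s}\binom rs\binom{z+s}r\binom{z+s-m}r.
$$
*Then $q_r$ has degree $r$, and $\sum_{z=0}^{m-1}q_r(z)^2=\frac{(m+r)!}{(2r+1)(m-r-1)!}$.*

## B Worst-Case Noise

*Proof of Theorem 4.1.* Let $\rho:=\max_{Z\in\mathcal K\cap\mathcal N}\|Z\|$, which is attained by compactness. For $Z\in\mathcal K\cap\mathcal N$, the pairs $(M^*,N)=(Z,-Z)$ and $(-Z,Z)$ both give $M=0$. Hence $\operatorname{OPT}\ge\rho$. It remains to find weights with error at most $\rho$.

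Define
$$
\mathcal P:=\Big\{\big(D_a(Z+N)D_b,\ a^\top Zb\big):Z\in\mathcal K,\ N\in\mathcal N,\ \|a\|_2,\|b\|_2\le1\Big\}.
$$
Replacing $a$ by $-a$ shows that $\mathcal P$ is symmetric.

**Convexity.** Take points of $\mathcal P$ given by $(Z_t,N_t,a_t,b_t)$, and probabilities $p_t$. Put
$$
a_i:=\Big(\sum_tp_ta_{t,i}^2\Big)^{1/2},\qquad \alpha_{t,i}:=\frac{\sqrt{p_t}\,a_{t,i}}{a_i},
$$
with $0/0=0$. Define $b$ and $\beta_t$ from the $b_t$ in the same way. Then $\|a\|_2,\|b\|_2\le1$, and Definition 2.1 gives
$$
Z:=\sum_tD_{\alpha_t}Z_tD_{\beta_t}\in\mathcal K,\qquad N:=\sum_tD_{\alpha_t}N_tD_{\beta_t}\in\mathcal N.
$$
We have $D_aZD_b=\sum_tp_tD_{a_t}Z_tD_{b_t}$, and likewise for $N$. Since $a^\top Zb=\langle J,D_aZD_b\rangle$, the tuple $(Z,N,a,b)$ represents the convex combination. So $\mathcal P$ is convex.

**Separation.** Let $\mathcal Q$ be the projection of $\mathcal P$ to its first coordinate, and let $\phi(Y):=\sup\{s:(Y,s)\in\mathcal P\}$. The function $\phi$ is concave on $\mathcal Q$, and it is finite because $\mathcal K$ is bounded.

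We claim that $\phi(0)\le\rho$. Suppose $D_a(Z+N)D_b=0$. Let $Z'$ be $Z$ with all lines outside the supports of $a$ and $b$ set to zero. The same operation applied to $-N$ also gives $Z'$. Hence $Z'\in\mathcal K\cap\mathcal N$, and $a^\top Zb=a^\top Z'b\le\rho$.

Since $\mathcal Q$ is convex and symmetric, $0$ is in its relative interior. Thus $\phi$ has a supergradient $W$ at $0$. For all admissible $Z,N,a,b$,
$$
\begin{aligned}
a^\top Zb&\le\phi\big(D_a(Z+N)D_b\big)\\
&\le\rho+\langle W,D_a(Z+N)D_b\rangle\\
&=\rho+a^\top\big(W\circ(Z+N)\big)b,
\end{aligned}
$$
where the first step is the definition of $\phi$ and the second uses the supergradient and $\phi(0)\le\rho$. Maximizing over $a,b$ gives $\|Z-W\circ(Z+N)\|\le\rho$. ∎

*Proof of Corollary 4.2.* Let $Z\in\mathcal B\cap\mathcal N$ have norm $\rho=\operatorname{OPT}(\mathcal B,\mathcal N)$. Since $\eta J\in\mathcal B\cap\mathcal N$, we have $\rho\ge\eta n$.

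Apply Lemma A.6 to the vectors that factor $Z$. We obtain $Z'$ of rank at most $k$ with $\|Z'\|_{\max}\le3/2$ and $|Z'_{i,j}-Z_{i,j}|\le\eta/2$. Hence $\frac23Z'\in\mathcal B_k\cap\mathcal N$, and
$$
\operatorname{OPT}(\mathcal B_k,\mathcal N)\ge\tfrac23\|Z'\|\ge\tfrac23(\rho-\eta n/2)\ge\rho/3.
$$
If $M^*\in\mathcal B_k$, then $W\circ M$ is within $\rho$ of the rank-$k$ matrix $M^*$. Its rank-$k$ SVD is therefore within $2\rho$ of $M^*$. ∎

## C The Lower Bound

Section C.1 extracts a hard matrix from the program (2). Section C.2 makes it one-sided, and Section C.3 proves Lemma 4.3.

### C.1 A Hard Matrix

**Lemma C.1.** *There are $Z\in\mathcal B$ and a matrix $F$ such that*

- *Part 1. $\|Z\|\ge\Gamma/2$, and $Z=S\circ F$ on $\Omega$.*
- *Part 2. $\|F_{I,I'}\|_F^2\le2(|I|+|I'|)$ for all sets $I$ of rows and $I'$ of columns.*

*Proof.* Let $\mathcal N$ consist of the matrices that agree on $\Omega$ with some $S\circ(R+R')$, where all rows of $R$ and all columns of $R'$ have $\ell_2$ norm at most one. The sets of such $R$ and of such $R'$ are compact, and they are diagonally convex by Lemma A.1. The operation in Definition 2.1 is linear and commutes with Hadamard products. So $\mathcal N$ is diagonally convex.

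Apply Theorem 4.1 to $(\mathcal B,\mathcal N)$. We obtain $Z\in\mathcal B\cap\mathcal N$ and weights $W$ whose worst-case error is $\|Z\|$. The weights vanish outside $\Omega$, because the noise there is unbounded.

The choice $M^*=J$, $N=0$ gives $\|W-J\|\le\|Z\|$. The choice $M^*=0$, $R=\mathbf 1e_j^\top$, $R'=0$ shows that column $j$ of $W\circ S$ has norm at most $\|Z\|$. Rows are handled by $R=0$, $R'=e_i\mathbf 1^\top$. Hence $\Gamma\le2\|Z\|$.

Finally, let $F=R+R'$ represent $Z$ as a member of $\mathcal N$. Part 2 follows from $F_{i,j}^2\le2R_{i,j}^2+2(R'_{i,j})^2$. ∎

### C.2 Splitting into One-Sided Pieces

**Lemma C.2.** *Let $F$ satisfy Part 2 of Lemma C.1. Then $J$ is a sum of $O(\log\log n)$ blocky matrices $H$ with the following property. Either all rows or all columns of $H\circ F$ have squared norm at most $8$.*

*Proof.* For a set $V$ of lines, the *load* of a line in $V$ is its squared norm in the submatrix of $F$ given by $V$. The loads sum to at most $4|V|$.

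Let $V_0$ contain all $2n$ lines, and let $V_{\ell+1}$ contain the lines whose load in $V_\ell$ exceeds $8$. Then $|V_{\ell+1}|\le|V_\ell|/2$. The *level* of a line is the largest $\ell$ for which it belongs to $V_\ell$. By construction, a line has squared norm at most $8$ on the crossing lines of equal or higher level.

Write the levels with $q=O(\log\log n)$ binary digits, most significant first. Partition the entries into $2q+1$ classes. One class contains the entries whose row and column have equal level. Every other entry is classified by the first digit at which the two levels differ, and by which level is larger.

Each class is blocky. Its rectangles are indexed by the common level in the first case, and by the common prefix in the second. Within a class, either the column level is always at least the row level, or the row level is always larger. These two cases give the bound on rows and on columns, respectively. ∎

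### C.3 Proof of Lemma 4.3

Take $Z$ and $F$ from Lemma C.1. By Lemma C.2 and the triangle inequality, some piece $Z'=H\circ Z$ satisfies
$$
\|Z'\|\ge c'\,\Gamma/\log\log n
$$
for an absolute constant $c'>0$. By Fact A.2, $Z'\in\mathcal B$. After transposing if needed, all rows of $H\circ F$ have squared norm at most $8$.

Let $M^*=\frac15D_\varepsilon Z'$, where $\varepsilon\in\{\pm1\}^n$ is uniform. Let $P_{i,\pm}$ be the law of the observations in row $i$ given $\varepsilon_i=\pm1$. Observed entries with $S_{i,j}=0$ equal zero under both laws. After dividing the others by $S_{i,j}$, the laws are standard Gaussians with means $\pm f$, where $\|f\|_2\le\sqrt8/5$. Their total variation distance is
$$
\Pr\big[|g|\le\|f\|_2\big]\le\sqrt{2/\pi}\cdot\sqrt8/5<1/2.
$$
So $P_{i,\pm}=\frac12Q_i+\frac12Q_{i,\pm}$ for some probability measures $Q_i$ and $Q_{i,\pm}$.

We may therefore generate the data as follows. Choose a uniformly random set $I$ of rows, independently of $\varepsilon$. Draw row $i$ from $Q_i$ if $i\in I$, and from $Q_{i,\varepsilon_i}$ otherwise.

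Let $M^{**}$ be $M^*$ with the rows in $I$ negated. Given $I$, the data do not depend on the signs in $I$. Thus, for any estimator, $(\widehat M,M^*)$ and $(\widehat M,M^{**})$ have the same law. Hence
$$
\begin{aligned}
\mathbb E\|\widehat M-M^*\|&\ge\tfrac12\,\mathbb E\|M^*-M^{**}\|\\
&=\tfrac15\,\mathbb E\|D_{\mathbf 1_I}Z'\|\\
&\ge\tfrac1{10}\|Z'\|,
\end{aligned}
$$
where the first step is the triangle inequality, the second holds because row signs preserve the norm, and the last is Jensen's inequality. Every value of $M^*$ lies in $\mathcal B$, so this bounds $\mathcal R$ from below. ∎

## D Analysis of the Clipping Step

We use the notation of Algorithm 1. Since $\|W\circ S\|_{\infty,2}\le\overline\Gamma$, the graph $G$ has maximum degree at most $\Delta$. Hence $G^2$ has maximum degree at most $\Delta^2$.

Write $W\circ N=X+Y$, where $X$ holds the entries on the edges of $G$. Then
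$$
A=M^*+(W-J)\circ M^*+X+Y,\qquad\|(W-J)\circ M^*\|\le\overline\Gamma, \tag{3}
$$
where the bound follows from Fact A.2.

### D.1 Large Noise Forms Small Clusters

**Definition D.1.** A set $U$ of at least two lines is *noisy* if it is $G$-connected and $\operatorname{disc}(X,U)>\lambda$.

**Lemma D.2.** *With probability $1-O(n^{-12})$, the following hold.*

- *Part 1. $\|Y\|=O(\overline\Gamma)$.*
- *Part 2. Every line of $X$ has $\ell_1$ norm at most $\overline\Gamma\Delta^2$.*
- *Part 3. Every $G^2$-connected union of disjoint noisy sets has fewer than $t_0$ lines.*

*Proof.* **Proof of Part 1.** Apply Lemma A.3 with $\sigma\le\overline\Gamma/\sqrt{\ln n}$ and $s=5\overline\Gamma$.

**Proof of Part 2.** With probability at least $1-2n^2e^{-\Delta^2/2}$, all $|g_{i,j}|$ are at most $\Delta$. Each line of $X$ then has at most $\Delta$ nonzero entries, each of size at most $\overline\Gamma\Delta$.

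**Proof of Part 3.** Fix a set $U$ with rows $I$ and columns $I'$, and fix sign vectors $x,y$. The Gaussian $x^\top X_{I,I'}y/\sqrt{|I||I'|}$ has variance at most
$$
\frac{\overline\Gamma^2\min\{|I|,|I'|\}}{|I|\,|I'|}\le\frac{2\overline\Gamma^2}{|U|}.
$$
A union bound over the signs gives
$$
\Pr[U\text{ is noisy}]\le2^{|U|}\exp\Big(-\frac{\lambda^2|U|}{4\overline\Gamma^2}\Big)=(2\Delta^{-25})^{|U|}.
$$
Disjoint sets of lines involve disjoint entries, so they are noisy independently.

By Lemma A.5, there are at most $2n(e\Delta^2)^t$ sets of size $t$ that are $G^2$-connected. Each has at most $(\Delta+1)^t$ partitions into $G$-connected parts. Indeed, such a partition is determined by a rooted spanning forest, in which every vertex chooses a parent or is a root.

The failure probability is therefore at most
$$
\begin{aligned}
\sum_{t\ge t_0}2n\big(2e\Delta^2(\Delta+1)\big)^t\Delta^{-25t}
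&\le\sum_{t\ge t_0}\Delta^{-19t}\\
&\le2n^{-19},
\end{aligned}
$$
where the first step uses $2e\Delta^2(\Delta+1)\le\Delta^4$ and $2n\le\Delta^{2t}$, and the second uses $\Delta^{t_0}\ge n$. ∎

### D.2 The Noise That Survives Clipping

**Lemma D.3.** *Let $X'$ be $X$ with the lines in $L$ set to zero. On the event of Lemma D.2,*

- *Part 1. Every block has at most $\ln^2n$ lines.*
- *Part 2. $\|X'\|=O(\lambda\log\Delta)$.*

*Proof.* Suppose $|U|<t_0$. The entries of $M^*$ are at most one in magnitude, so its submatrix on $U$ has norm at most $t_0\le\overline\Gamma$. By (3) and Part 1 of Lemma D.2,
$$
|\operatorname{disc}(A,U)-\operatorname{disc}(X,U)|\le2\overline\Gamma+\|Y\|\le\lambda, \tag{4}
$$
where the last step holds because $n$ is large.

**Proof of Part 1.** By (4), every flagged set is noisy. Each $G^2$-connected component of $L$ is a union of disjoint flagged sets, so it has fewer than $t_0$ lines. Its block has at most $(\Delta+1)t_0\le\ln^2n$ lines.

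**Proof of Part 2.** Let $U$ be $G$-connected and disjoint from $L$, with $|U|\ge2$. If $|U|\ge t_0$, then $U$ is not noisy, by Part 3 of Lemma D.2. If $|U|<t_0$, then $U$ is not flagged, by maximality in Step 5. In both cases $\operatorname{disc}(X,U)\le3\lambda$, using (4) in the second.

Now take $x,y\in\{0,1\}^n$. Remove $L$ from the lines in their supports, and split the rest into $G$-connected components with rows $I_s$ and columns $I'_s$. No entry of $X$ joins two components, and single lines contribute nothing. Hence
$$
|x^\top X'y|\le3\lambda\sum_s\sqrt{|I_s|\,|I'_s|}\le3\lambda\|x\|_2\|y\|_2,
$$
where the last step is Cauchy–Schwarz. Apply Lemma A.4 with $\alpha=3\lambda$ and $d=3\lambda\Delta^2$. ∎

### D.3 Proof of Lemma 4.4

**Correctness.** Distinct components of $L$ are at distance at least three in $G$, so the blocks are always disjoint. Let $P$ be the blocky indicator of the entries deleted in Step 7. By (3),
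$$
\widehat M-M^*=(J-P)\circ\big((W-J)\circ M^*+X+Y\big)-P\circ M^*. \tag{5}
$$
Every edge of $G$ that meets $L$ lies inside a block. Thus $(J-P)\circ X=(J-P)\circ X'$. On the event of Lemma D.2,
$$
\begin{aligned}
\|\widehat M-M^*\|&\le2\big(\overline\Gamma+\|X'\|+\|Y\|\big)+\ln^2n\\
&=O\big(\overline\Gamma(\log\log n)^{3/2}\big),
\end{aligned}
$$
where the first step uses $\|J-P\|_{\max}\le2$ and Part 1 of Lemma D.3, and the second uses the bounds on $\|X'\|$ and $\|Y\|$.

Outside this event, (5) still bounds the error by $2\overline\Gamma+2\|W\circ N\|_F+n$. This quantity has second moment $O(n\overline\Gamma^2+n^2)$. By Cauchy–Schwarz, an event of probability $O(n^{-12})$ contributes $o(\overline\Gamma)$ to the expectation.

**Running time.** The analysis uses only that both terms of (2) are at most $\overline\Gamma$ and that $\overline\Gamma\ge\ln^2n$. It therefore suffices to solve the semidefinite program to additive accuracy one and use the value found.

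By Lemma A.5, Step 4 examines at most $2nt_0(2e\Delta)^{t_0-1}$ pairs of a set and a sign pattern. This is $n^{O(1)}$ because $\Delta^{t_0-1}\le n$. The sets can be listed by adding one neighbor at a time, and Step 5 is a greedy pass through the list. ∎

## E Weights without Clipping

*Proof of Theorem 4.6.* **Upper bound.** Let $W$ attain (2), and put $K:=(\ln n)^{1/4}$. Let $H$ be the indicator of the entries with $|W_{i,j}|S_{i,j}>\overline\Gamma/K$. Each line contains at most $K^2$ of them, so $\|H\|_{\max}\le K$ and $\|H\|\le K^2$.

Set $W':=W-H\circ W$. Then
$$
\|W'-J\|\le\|W-J\|+\|H\circ(W-J)\|+\|H\|\le(1+K)\overline\Gamma+K^2.
$$
By Lemma A.3,
$$
\mathbb E\|W'\circ N\|=O\big(\overline\Gamma+\overline\Gamma\sqrt{\ln n}/K\big).
$$
Both bounds are $O(K\overline\Gamma)$. By Fact A.2, their sum bounds the risk of $W'\circ M$.

**Tightness.** Let $d:=\lceil\sqrt{\ln n}\rceil$ and take $P$ from Lemma A.7. Let $\Omega$ be its support, with $S=1$ on $\Omega$. The weights $\frac ndP$ are within $2n/\sqrt d$ of $J$, so their lines have norm at most $2n/\sqrt d+\sqrt n$. Together with Remark 1.3, this gives
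$$
\ln^2n\le\Gamma\le5n/\sqrt d.
$$

It remains to show that every fixed $W$ supported on $\Omega$ has risk at least a constant times $n$. By Jensen's inequality, its risk at $M^*=J$ is at least $\|W-J\|$. We may therefore assume $\|W-J\|\le n/2$.

Then the entries of $W$ sum to at least $n^2/2$, and each is at most $n$. There are at most $dn$ nonzero entries, so those not exceeding $n/(4d)$ contribute at most $n^2/4$. Hence at least $n/4$ entries exceed $n/(4d)$. The risk at $M^*=0$ is at least
$$
\mathbb E\max_{i,j}|W_{i,j}g_{i,j}|\ge c\,\frac nd\sqrt{\ln n}\ge\frac c2\,n
$$
for an absolute constant $c>0$. The last sentence of the theorem now follows from Theorem 4.5. ∎

## F The Hamming Pattern

Let $r:=\lfloor\theta m\rfloor$, and let $\chi_T(x):=\prod_{s\in T}x_s$ for $T\subseteq[m]$. We prove the three parts of Theorem 4.7 in order.

**Proof of Part 1.** For a polynomial $p$ of degree at most $r$ with $p(0)=1$, define
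$$
W:=\sum_{T\subseteq[m]}p(|T|)\,\chi_T\chi_T^\top.
$$
If $x$ and $y$ differ on the set $E$, then $W_{x,y}=\sum_Tp(|T|)(-1)^{|T\cap E|}$. The value $p(|T|)$ has degree at most $r$ in the indicator variables of $T$. When $|E|>r$, each monomial omits a variable of $E$, and summing over that variable gives zero. So $W$ is supported on $\Omega_\theta$.

The characters are orthogonal with squared norm $n$, and $J=\chi_\emptyset\chi_\emptyset^\top$. Hence
$$
\|W-J\|=n\max_{j\in[m]}|p(j)|.
$$

Take $p(j):=q_r(j-1)/q_r(-1)$, with $q_r$ from Lemma A.8. At $z=-1$ only the term $s=0$ is nonzero, so $|q_r(-1)|=(m+r)!/m!$. Therefore
$$
\begin{aligned}
\sum_{j=1}^mp(j)^2&=\frac{m-r}{2r+1}\cdot\frac{\binom{2m}{m-r}}{\binom{2m}m}\\
&=n^{2h-2+o(1)},
\end{aligned}
$$
where the first step is Lemma A.8 and the second is Stirling's formula. Thus $\|W-J\|\le n^{h+o(1)}$.

The lines of $W\circ S$ have norm at most $\|W-J\|+\sqrt n$, and $h>1/2$. Lemma A.3 now gives $\mathcal R_{\rm wt}\le n^{h+o(1)}$.

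For the lower bound, let $a$ and $b$ be the indicators of the Hamming balls of radius $\lfloor(m-r-1)/2\rfloor$ around $\mathbf 1$ and $-\mathbf 1$. These balls are at distance more than $r$, and each has $n^{h+o(1)}$ points. The matrices $\pm ab^\top\in\mathcal B_1$ both vanish on $\Omega_\theta$. So every estimator has risk at least $\|ab^\top\|=n^{h+o(1)}$ on one of them.

**Proof of Part 2.** Let
$$
Z:=(1-2\theta)J-\frac1m\sum_{s=1}^m\chi_{\{s\}}\chi_{\{s\}}^\top.
$$
Its entry $Z_{x,y}=1-2\theta-\langle x,y\rangle/m$ is non-positive on $\Omega_\theta$. For a non-negative $W$ supported there,
$$
\langle J-W,Z\rangle\ge\langle J,Z\rangle=(1-2\theta)n^2.
$$
The matrix $Z$ is a combination of matrices $bb^\top$ with $b\in\{\pm1\}^n$, and its coefficients have absolute sum $2-2\theta$. So some such $b$ has $|b^\top(W-J)b|\ge\kappa n^2$. It follows that
$$
\|(W-J)b\|_2\ge\kappa n^{3/2}, \tag{6}
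$$
and $\|W-J\|\ge\kappa n$. The risk bound follows from Jensen's inequality.

**Proof of Part 3.** Write $b=2(b_+-b_-)$, where $b_\pm:=(3\cdot\mathbf 1\pm b)/4\in\{1/2,1\}^n$. By (6), some $w\in\{b_+,b_-\}$ has $\|(W-J)w\|_2\ge\kappa n^{3/2}/4$.

Let $v$ be the entrywise square root of $w$, and let $M^*:=\mathbf 1v^\top\in\mathcal B_1$. Its singular vectors have squared entries at most $2/n$, so it is $2$-incoherent.

Let $A_1$ be the rank one SVD of $A:=W\circ M^*$, and write $\|A_1-M^*\|=\epsilon n$. We have $(A-A_1)A_1^\top=0$ and $\|A-A_1\|\le\|A_1\|\le(1+\epsilon)n$. Hence
$$
\begin{aligned}
\kappa n^2/4&\le\|(A-M^*)(M^*)^\top\|\\
&\le\|(A-A_1)(M^*-A_1)^\top\|+\|(A_1-M^*)(M^*)^\top\|\\
&\le\epsilon(2+\epsilon)n^2,
\end{aligned}
$$
where the first step uses $(A-M^*)(M^*)^\top=(W-J)w\mathbf 1^\top$, the second uses $(A-A_1)A_1^\top=0$, and the last uses $\|M^*\|\le n$. Therefore $\epsilon\ge\kappa/12$. ∎
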